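# Are depth and width exchangeable in graph neural networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

A message-passing neural network (MPNN) can distinguish graphs only if the product of its depth $d$ and width $w$ is large enough. This study asks whether a large product also suffices, however it is divided between the two factors. For anonymous networks whose width is measured in bits, the answer depends on the readout. If the readout sees every layer, then $O(n+(\log M)/w)$ layers separate any $M$ Weisfeiler-Leman types of connected $n$-node graphs of maximum degree $\Delta$, at every width above $3\log_2\Delta+O(1)$. For instance, one network with 16 bits per node and $174n$ layers distinguishes all $n$-node trees of degree at most 36. If the readout sees only the last layer, no exchange is possible. The depth must then be of order $n$, and the width of order $\log n$ for trees and $n$ for connected graphs, and a single network attains both minima. All upper bounds come from one architecture with four parameters per layer, whose forward pass under random parameters is a random walk on an expander.

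## 1 Introduction

An anonymous MPNN of unlimited size distinguishes exactly the graphs that the Weisfeiler-Leman test (1-WL) distinguishes [3, 4]. The size that it needs has been studied from two directions.

Lower bounds come from communication arguments. Loukas [1, 2] showed that, under majority or consensus readout, the *communication capacity* of a network must be $\Omega(n)$ to distinguish trees and $\Omega(n^2)$ to distinguish connected graphs. Without a global state, and across a cut of one edge, capacity is essentially the product $dw$. The experiments in [1] suggest a converse. Deep and wide networks of equal capacity performed similarly, provided they were not too shallow.

Upper bounds come from simulating one round of 1-WL per layer. One real channel suffices if its precision is unlimited [5, 6]. With finite precision, Aamand et al. [7] separate any given pair of graphs that 1-WL separates, using random weights and $O(\log n)$ bits. They also prove that simulating a round in this way requires $\Omega(\log n)$ bits (see [8] for further bounds on the cost of a round). Their analysis needs every layer to be free of hash collisions. To make one such network work for $M$ graphs by a union bound, the width has to grow to order $\log M$, while the depth stays of order $n$. The resulting capacity is of order $n^2$ for trees and $n^3$ for connected graphs.

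These upper bounds exceed the lower bounds by a factor $n$, and they do not allow depth to replace width. The question raised by the experiments of [1] thus remains: *which pairs $(d,w)$ suffice to distinguish graphs?*

### 1.1 Mixing and its consequences for depth and width

This paper determines the feasible pairs up to constant factors (Theorem 3.1). The network used does not follow 1-WL round by round. Each node keeps three numbers modulo a prime, and each layer changes one of them reversibly.

The main technical result (Theorem 3.2) concerns random parameters. After a number of layers linear in the number of 1-WL colors, nodes of different colors hold nearly independent uniform states. From then on, every layer divides the probability that two such nodes have never differed by $2^{\Omega(w)}$. The error probability is therefore $2^{-\Omega(dw)}$, which is why only the product matters.

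The proof borrows from two areas:

- **Bounded-width computation.** Computing with a few reversible registers goes back to Barrington [9] and Ben-Or and Cleve [10]. Applied to message passing, their technique gives narrow networks whose depth is exponential in the number of 1-WL rounds.
- **Kazhdan's property (T).** The depth is reduced to linear by the method of angles between invariant subspaces [11–13]. The closest works are those of Caprace and Kassabov [14] on polynomial transvections and of Bartholdi and Kassabov [15] on algebras with arbitrary multilinear operations.

The contribution here is to apply this method to the algebra of 1-WL colors and to derive optimal depth and width from it. That algebra has a constant and need not be minimal in the sense of [15], and the rate of mixing must improve with the width. A direct proof is therefore given.

## 2 Narrow message-passing networks

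### 2.1 Message-passing neural networks

Graphs are finite, simple and undirected. In an anonymous MPNN of depth $d$ and width $w$, each node $v$ holds a state $x_v^{(\ell)}\in\{0,1\}^w$. All nodes start in the same fixed state, and for $\ell=1,\dots,d$,

$$
x_v^{(\ell)}=\mathrm{Update}_\ell\Big(x_v^{(\ell-1)},\ \{\!\{\mathrm{Message}_\ell(x_u^{(\ell-1)}) : u\sim v\}\!\}\Big).
$$

This is the model of [1] with a binary alphabet, no features and no global state. A network is *additive* if its messages lie in one fixed abelian group of order at most $2^w$ and each update sees only their sum.

The 1-WL test starts with all nodes in one class. In each round it splits the classes according to the number of neighbors that a node has in each class. The classes at which it stops are the *colors*. Nodes of one color have the same state in every layer of every anonymous MPNN.

Two graphs have the same *type* if each color of their disjoint union occurs equally often in both. Trees of the same type are isomorphic [16], and almost every graph is determined up to isomorphism by its type [17]. A *universe* $\mathcal X$ is a set of connected graphs on $n\ge2$ nodes, and $M$ denotes the number of its types.

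### 2.2 Readouts

The *trace* of a node $v$ is the sequence $(x_v^{(1)},\dots,x_v^{(d)})$. Two notions of success are considered. In both, $G$ and $G'$ range over graphs of different types in $\mathcal X$.

1. A network separates $\mathcal X$ *by traces* if no node of $G$ has the same trace as a node of $G'$. Every node can then name the type from its own trace. This is the consensus readout of [1], with skip connections from all layers as in [18].
2. A network separates $\mathcal X$ *by pooling* if the multisets of final states of $G$ and $G'$ differ. This is the most that a readout of the last layer can see.

In either case, the width bounds everything that a node carries from one layer to the next. The computational cost of the readout is not restricted.

### 2.3 The architecture

Fix a prime $p$ and let $A$ be the adjacency matrix of the input graph $G=(\mathcal V,\mathcal E)$. A *$p$-network* keeps three registers $x_1,x_2,x_3\in\mathbb F_p^{\mathcal V}$, indexed modulo 3 and initially zero. Layer $\ell$ has its own parameter vector $\theta\in\mathbb F_p^4$ and changes only register $i\equiv\ell \pmod 3$:

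$$
x_i\leftarrow x_i+F_\theta(x_{i-1}),\qquad F_\theta(y)=\theta_0\mathbf 1+\theta_1y+\theta_2y^2+\theta_3Ay. \tag{1}
$$

Products of vectors are entrywise. A $p$-network is an additive anonymous MPNN of width $\lceil3\log_2p\rceil$. For $p=37$ the width is 16.

## 3 The depth and width needed to distinguish graphs

**Theorem 3.1.** *For each universe below, the listed conditions are necessary and sufficient, up to constant factors and for large $n$, for some anonymous MPNN of depth $d$ and width $w$ to separate it. The two starred conditions are claimed to be necessary only for additive networks. In the first two rows, $\Delta\ge3$ is a constant.*

| Universe | $\log M$ | By traces | By pooling |
|---|---|---|---|
| trees of degree $\le\Delta$ | $\Theta(n)$ | $d\gtrsim n,\ \ w\gtrsim1$ | $d\gtrsim n,\ \ w\gtrsim\log n$ |
| connected graphs of degree $\le\Delta$ | $\Theta(n\log n)$ | $d\gtrsim n,\ \ dw\gtrsim n\log n,\ \ w\gtrsim1$ | $d\gtrsim n,\ \ w\gtrsim\log n$ |
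| all trees | $\Theta(n)$ | $d\gtrsim n,\ \ w\gtrsim\log n\ (\ast)$ | $d\gtrsim n,\ \ w\gtrsim\log n$ |
| all connected graphs | $\Theta(n^2)$ | $d\gtrsim n,\ \ dw\gtrsim n^2,\ \ w\gtrsim\log n\ (\ast)$ | $d\gtrsim n,\ \ w\gtrsim n$ |

The trace column is an anonymous counterpart of the behavior observed in [1]. Once a network is deep enough to see the graph and wide enough to count neighbors, its product $dw$ alone decides whether it can succeed. For connected graphs, capacity $O(n^2)$ suffices at every width from order $\log n$ to order $n$.

Under pooling, no amount of depth compensates for missing width. The optimal widths are nevertheless far below those given by a union bound over [7]: $\log n$ in place of $n$ for trees, and $n$ in place of $n^2$ for connected graphs.

Section 3.1 analyzes the forward pass of a random $p$-network, and Section 3.2 derives the table from that analysis. The proofs are in the appendix.

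### 3.1 Mixing analysis

Let $G$ be any graph, not necessarily connected, with $N$ colors and maximum degree at most $\Delta$. Let $\mathcal A\subseteq\mathbb F_p^{\mathcal V}$ be the space of vectors that are constant on each color. It contains $\mathbf 1$ and is closed under products and under $A$. The registers therefore stay in $\mathcal Z=\mathcal A^3$, a set of size $p^{3N}$. Write $\mu$ for the uniform distribution on $\mathcal Z$. Under $\mu$, the states of distinct colors are independent and uniform in $\mathbb F_p^3$.

**Theorem 3.2 (Mixing).** *Let $p>\max\{\Delta,36\}$ be prime. Draw all parameters of a $p$-network independently and uniformly, and let $X_t\in\mathcal Z$ be the registers after $3t$ layers. For all $B\subseteq\mathcal Z$ and $t\ge1$:*

*(a)* $\ \big|\Pr[X_t\in B]-\mu(B)\big|\le p^{3N/2-t/12}\sqrt{\mu(B)}$.

*(b) If $\mu(B)\le p^{-3}$, then* $\ \Pr[X_1,\dots,X_t\in B]\le p^{3N/2-t/12}$.

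No expansion of $G$ is assumed, and $G$ may be a path. The expander is the graph of transitions between configurations of the whole network.

Taking $B$ to be a single point and $t=36N+1$ in (a) gives an interpolation result.

**Corollary 3.1.** *In the setting of Theorem 3.2, every assignment of states that is constant on each color is the output of some $p$-network of depth $108N+3$.*

When $G$ is the disjoint union of a training set of degree at most 36, a 16-bit network with $O(N)$ parameters can thus fit every binary labeling that any anonymous MPNN can fit. The linear depth in both statements is optimal, since $d$ layers reach at most $p^{4d}$ of the $p^{3N}$ configurations.

### 3.2 Consequences for distinguishing graphs

Part (b) of Theorem 3.2 yields the exchange between depth and width.

**Theorem 3.3 (Traces).** *Let $\mathcal X$ have $M$ types and maximum degree at most $\Delta$, and let $p>\max\{\Delta,36\}$ be prime. If $t\ge48n+24\log_pM$, then some $p$-network of depth $3t$ separates $\mathcal X$ by traces. Consequently, an additive MPNN of depth $d$ and width $w$ does so whenever*

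$$
w\ge3\log_2\big(2\max\{\Delta,36\}\big)\qquad\text{and}\qquad d\ge150\,n+300\,\frac{\log_2M}{w}.
$$

*The same network distinguishes the types by its layer-wise sums, in which each register is read as an integer in $\{0,\dots,p-1\}$ and summed over the nodes.*

Layer-wise sums are the readout of GIN [3]. Since there are at most $4^n$ trees on $n$ nodes, the choice $p=37$, $t=58n$ gives the example in the abstract.

Part (a) handles pooling. Graphs with many colors are numerous, but their multisets of states are also unlikely to collide.

**Theorem 3.4 (Pooling).** *Let $\mathcal X$ have maximum degree at most $\Delta$. Suppose that for some $\rho\ge2$ and every $K$ it has at most $\rho^K$ types with exactly $K$ colors. If $p>\max\{\Delta,36\}$ is prime and $p^3\ge4n\rho^2$, then some $p$-network of depth $216n$ separates $\mathcal X$ by pooling.*

The matching lower bounds are elementary. The linear bound on depth is well known and is included for completeness.

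**Lemma 3.1.** *Suppose that an anonymous MPNN of depth $d$ and width $w$ separates $\mathcal X$ in either sense.*

1. *If it does so by traces, then $M\le2^{dw}$. If it does so by pooling, then $M\le\min\{2^{nw},(n+1)^{2^w}\}$.*
2. *If $\mathcal X$ contains all $n$-node trees of degree at most 3, then $d>(n-3)/6$.*
3. *If the network is additive and $\mathcal X$ contains all $n$-node trees of degree at most $\Delta$, then $2^{w+1}+2>\min\{\Delta,n-2\}$.*

Theorem 3.1 now follows from the values of $M$ and $\rho$ in Lemma B.3. Necessity is Lemma 3.1, and sufficiency for traces is Theorem 3.3. For pooling, apply Theorem 3.4 with the smallest admissible prime, which gives width $O(\log(n\rho))$ by Bertrand's postulate. Any additional layers are given the parameter $\theta=0$.

## 4 Conclusion

Capacity was introduced as a necessary condition for distinguishing graphs. The results above show that it is also sufficient, over a wide range of shapes, when the readout sees all layers. When the readout sees only the last layer, depth and width have separate thresholds.

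Two questions are not settled here. First, the starred conditions of Theorem 3.1 are proved necessary only for additive networks. Other aggregators might reach the same capacity at a smaller width when degrees are large. Second, the depth in Theorem 3.2 scales with the number of colors. This is optimal in the worst case, but 1-WL separates many pairs of graphs in far fewer rounds, and it would be useful to have a bound that scales with the number of rounds.

## Broader Impact

This work is theoretical and reports no experiments. It concerns what narrow networks can represent and makes no claim that gradient descent finds suitable parameters.

## A Deferred proofs

### A.1 Proof of Theorem 3.2

Let $L_{i,\theta}:\mathcal Z\to\mathcal Z$ be the map (1). It leaves $x_{i-1}$ unchanged, and $F_\theta$ is linear in $\theta$, so $L_{i,\theta}L_{i,\theta'}=L_{i,\theta+\theta'}$. For each $i$, these maps therefore form an action of the group $\mathbb F_p^4$. Let $\Gamma$ be the group of permutations of $\mathcal Z$ generated by all three actions.

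The proof shows that $\Gamma$ is transitive, that the averaging operators of the three actions nearly commute, and that these two facts force rapid mixing. The first step is the commutator argument of [10], in a form close to [15, Theorem 5].

**Claim A.1.** *$\Gamma$ acts transitively on $\mathcal Z$.*

*Proof.* For $f\in\mathcal A$, let $\tau_i(f)$ be the map that adds $f$ to $x_i$, and put $\mathcal T_i=\{f\in\mathcal A:\tau_i(f)\in\Gamma\}$. This set is an additive subgroup, hence an $\mathbb F_p$-subspace, and it contains $\mathbf 1$.

Let $f\in\mathcal T_{i-1}$. Apply in turn $\tau_{i-1}(f)$, $L_{i,\theta}$, $\tau_{i-1}(-f)$ and $L_{i,\theta}^{-1}$. The net effect is

$$
x_i\leftarrow x_i+F_\theta(x_{i-1}+f)-F_\theta(x_{i-1}).
$$

Three choices of $\theta$ are used.

- With $F_\theta(y)=y$ this gives $f\in\mathcal T_i$. The three subspaces therefore coincide, and will be denoted by $\mathcal T$.
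- With $F_\theta(y)=Ay$ it gives $Af\in\mathcal T$.
- With $F_\theta(y)=y^2$ it shows that $\Gamma$ contains the map $\sigma$ given by $x_i\leftarrow x_i+2fx_{i-1}+f^2$.

Repeat the four steps with $\sigma$ in place of $L_{i,\theta}$ and with $g\in\mathcal T$ in place of $f$. The result is $\tau_i(2fg)$. As $p$ is odd, $fg\in\mathcal T$.

Thus $\mathcal T$ contains $\mathbf 1$ and is closed under products and under $A$. By Lemma B.1, $\mathcal T=\mathcal A$, so $\Gamma$ contains every translation of $\mathcal Z$. ∎

Equip the functions $\mathcal Z\to\mathbb C$ with the inner product of $L^2(\mu)$, and define

$$
(P_i\phi)(x)=\mathrm E_\theta\big[\phi(L_{i,\theta}x)\big],\qquad Q_i=I-P_i .
$$

Being an average over a group, $P_i$ is the orthogonal projection onto the functions invariant under that group. Let $P_{ij}$ be the orthogonal projection onto the intersection of the images of $P_i$ and $P_j$. Set $\varepsilon=\sqrt{2/p}$, which is less than $1/4$. The next bound is the analogue of [14, Theorem 3.2].

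**Claim A.2.** *For $i\ne j$, $\ \|P_iP_j-P_{ij}\|\le\varepsilon$.*

*Proof.* By cyclic symmetry and by taking adjoints, it suffices to treat $P_3P_2$. Let $\omega=e^{2\pi\mathrm i/p}$. Fix a vector $a\in\mathcal A$, a coset $C\subseteq\mathcal A$ of the subspace $\{F_\theta(a):\theta\in\mathbb F_p^4\}$, and a linear functional $\alpha:\mathcal A\to\mathbb F_p$. These define a block, consisting of the functions

$$
\phi(x_1,x_2,x_3)=1[x_1=a]\ \psi(x_2)\ \omega^{\alpha(x_3)},\qquad \psi\text{ supported on }C.
$$

The blocks are mutually orthogonal and span $L^2(\mu)$. On a block, $P_2$ replaces $\psi$ on $C$ by its mean over $C$. The operator $P_3$ multiplies $\psi(y)$ by $\mathrm E_\theta[\omega^{\alpha(F_\theta(y))}]$, which on $C$ is the indicator of

$$
S=\{y\in C:\ \alpha(\mathbf 1)=\alpha(y)=\alpha(y^2)=\alpha(Ay)=0\}.
$$

Both projections preserve every block, so the bound can be checked on each block separately.

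If $S=C$, then $P_3$ is the identity on the block and $P_3P_2=P_{23}$.

Otherwise, one of the four expressions defining $S$ does not vanish identically on $C$. It is a polynomial of degree at most two in affine coordinates on $C$, so the Schwartz–Zippel lemma gives $|S|\le(2/p)|C|$. No nonzero constant function on $C$ is supported on $S$, and hence $P_{23}=0$ on the block. There, $\|P_3P_2\|=\sqrt{|S|/|C|}\le\varepsilon$. ∎

Three consecutive layers have transition operator $W=P_1P_2P_3$, meaning that $\mathrm E[\phi(X_{t+1})\mid X_t=x]=(W\phi)(x)$.

**Claim A.3.** *If $\phi$ has mean zero, then $\|W\phi\|\le\sqrt{20/p}\ \|\phi\|$.*

*Proof.* The first part follows the squaring argument of [19]. Fix $i\ne j$. By Jordan's lemma, $L^2(\mu)$ is an orthogonal sum of subspaces invariant under both $P_i$ and $P_j$. Each is either a line, or a plane on which the two operators project onto distinct lines.

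On a line, $Q_i+Q_j$ equals $0$, $1$ or $2$. On a plane, $P_{ij}=0$, so by Claim A.2 the cosine $c$ of the angle between the two lines is at most $\varepsilon$. The eigenvalues of $Q_i+Q_j$ on that plane are $1\pm c$.

Every nonzero eigenvalue of $Q_i+Q_j$ is therefore at least $1-\varepsilon$. Hence $(Q_i+Q_j)^2\succeq(1-\varepsilon)(Q_i+Q_j)$, that is,

$$
Q_iQ_j+Q_jQ_i\succeq-\varepsilon(Q_i+Q_j).
$$

Put $H=Q_1+Q_2+Q_3$. Summing over the three pairs gives $H^2\succeq(1-2\varepsilon)H\succeq H/2$, so the nonzero eigenvalues of $H$ are at least $1/2$. The kernel of $H$ consists of the $\Gamma$-invariant functions, which are the constants by Claim A.1. Every $\xi$ of mean zero thus satisfies

$$
\|\xi\|^2\le2\sum_{i=1}^3\|Q_i\xi\|^2. \tag{2}
$$

Next, $Q_iP_{ij}=0$, so Claim A.2 gives $\|Q_iP_jP_i\|\le\varepsilon$. Writing an arbitrary function $\eta$ as $P_i\eta+Q_i\eta$, one obtains

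$$
\|Q_iP_j\eta\|\le\varepsilon\|\eta\|+\|Q_i\eta\|. \tag{3}
$$

Take $\xi=P_1P_2P_3\phi$, which has mean zero and satisfies $Q_1\xi=0$. One application of (3) gives $\|Q_2\xi\|\le\varepsilon\|\phi\|$, and two applications give $\|Q_3\xi\|\le2\varepsilon\|\phi\|$. By (2),

$$
\|\xi\|^2\le10\,\varepsilon^2\|\phi\|^2=\frac{20}{p}\|\phi\|^2. \qquad∎
$$

To finish the proof of the theorem, let $\Pi$ be the projection onto the constants. Then $W\Pi=\Pi W=\Pi$ and $\|W-\Pi\|\le\sqrt{20/p}$. For $p\ge37$,

$$
\sqrt{20/p}+p^{-3}\le p^{-1/12}. \tag{4}
$$

Indeed, at $p=37$ the left side is below $0.736$ and the right side is above $0.740$, and the ratio of left to right decreases with $p$. Note also that every function satisfies $|\phi(0)|\le p^{3N/2}\|\phi\|$, because the point $0$ has measure $p^{-3N}$.

For part (a), $\Pr[X_t\in B]-\mu(B)$ is the value at $0$ of $(W-\Pi)^t1_B$. By (4), this function has norm at most $p^{-t/12}\sqrt{\mu(B)}$.

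Part (b) is the usual hitting bound for expander walks [20]. Let $D$ denote multiplication by $1_B$. The probability in question is the value at $0$ of $W(DWD)^{t-1}1_B$. By (4),

$$
\|DWD\|\le\|D\Pi D\|+\|W-\Pi\|\le\mu(B)+\sqrt{20/p}\le p^{-1/12}.
$$

Since $\|W\|\le1$ and $\|1_B\|\le p^{-3/2}\le p^{-1/12}$, the function has norm at most $p^{-t/12}$. ∎

### A.2 Proof of Theorem 3.3

Graphs of one type have the same multiset of traces, so it suffices to consider one graph of each type. Take two of them, $G$ and $G'$, and run a random $p$-network on their disjoint union. The union has $N\le2n$ colors, and by Lemma B.2 no color occurs in both graphs.

Two kinds of sets $B\subseteq\mathcal Z$ have to be avoided.

- For nodes $u$ of $G$ and $v$ of $G'$, the configurations in which $u$ and $v$ have equal states form a set of measure $p^{-3}$.
- The configurations in which all three integer sums agree between $G$ and $G'$ form a set of measure at most $p^{-3}$. Indeed, once a register is fixed on all colors but one, at most one value on the remaining color makes its two sums equal, and the registers are independent under $\mu$.

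Over all pairs of types there are at most $\binom M2(n^2+1)\le M^2n^2$ such sets. The network can fail only if, for one of them, $X_1,\dots,X_t$ all lie in $B$. By Theorem 3.2(b), this has probability at most

$$
M^2n^2\,p^{3n-t/12}\le n^2p^{-n}<1.
$$

For the statement in terms of $d$ and $w$, choose by Bertrand's postulate a prime with $2^{w/3-1}<p\le2^{w/3}$. Then $p>\max\{\Delta,36\}$, and the three registers fit in $w$ bits. Since $w\ge12$, one also has $\log_2p\ge w/4$. Hence

$$
\lfloor d/3\rfloor\ge48n+96\,\frac{\log_2M}{w}\ge48n+24\log_pM. \qquad∎
$$

### A.3 Proof of Theorem 3.4

Again take one graph of each type, and set $t=72n$. Let $G$ and $G'$ be two of these graphs, with $K$ and $K'\le K$ colors. By Lemma B.2 their colors are disjoint. Let $B$ be the set of configurations of their union in which the two multisets of states agree.

In such a configuration, each of the $K$ colors of $G$ has one of the at most $n$ states that occur in $G'$. Conditioning on the states of $G'$ shows that $\mu(B)\le(n/p^3)^K$. By Theorem 3.2(a) with $N\le2n$,

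$$
\Pr[X_t\in B]\le(n/p^3)^K+p^{-3n}.
$$

For each $K$ there are at most $K\rho^{2K}$ such pairs. Moreover, $M\le\sum_{K=1}^n\rho^K\le2\rho^n$, so the total number of pairs is at most $2\rho^{2n}\le p^{3n}/2$. The probability that some pair collides is therefore at most

$$
\sum_{K\ge1}K\Big(\frac{n\rho^2}{p^3}\Big)^K+\frac12\ \le\ \sum_{K\ge1}K\,4^{-K}+\frac12\ =\ \frac49+\frac12\ <\ 1. \qquad∎
$$

### A.4 Proof of Lemma 3.1

*Part 1.* There are $2^{dw}$ possible traces. There are at most $\min\{2^{nw},(n+1)^{2^w}\}$ multisets of $n$ states.

For the other two parts, it suffices to exhibit two non-isomorphic trees with the same multiset of traces.

*Part 2.* Suppose that $n\ge6d+3$. Consider two trees, each made of three paths that meet at a center, with path lengths

$$
(2d,\ 2d,\ n-1-4d)\qquad\text{and}\qquad(2d,\ 2d+1,\ n-2-4d).
$$

They are not isomorphic, and all six lengths are at least $2d$.

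In a tree, the trace of a node is determined by its rooted ball of radius $d$. No node is within distance $d-1$ of both the center and a leaf. The ball of a node is therefore determined by its distance to the center if that is below $d$, and by its distance to a leaf if that is below $d$. In the remaining case it is a path on $2d+1$ nodes rooted at the middle. Each ball occurs equally often in the two trees.

*Part 3.* Let $h\le2^w$ be the order of the message group, and suppose that $2h+2\le\min\{\Delta,n-2\}$. Start from a path on $n-2h-2\ge2$ nodes. Form $T$ by attaching $h+1$ leaves to each end. Form $T'$ by attaching one leaf to one end and $2h+1$ leaves to the other. Both trees lie in $\mathcal X$, and their maximum degrees differ.

Any $h$ equal messages sum to zero. By induction on the layers, all leaves of both trees have a common state, and the state of a path node depends only on its distance to the nearer end of the path, in the same way in both trees. ∎

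## B Helpful lemmata

**Lemma B.1.** *Let $p>\Delta$. Every subspace $\mathcal T\subseteq\mathbb F_p^{\mathcal V}$ that contains $\mathbf 1$ and is closed under products and under $A$ contains $\mathcal A$.*

*Proof.* It suffices to show, by induction on the rounds of 1-WL, that $\mathcal T$ contains the indicator of every class. This holds before the first round.

If $1_C\in\mathcal T$ and $0\le k\le\Delta$, then $\mathcal T$ contains $\mathbf 1-(A1_C-k\mathbf 1)^{p-1}$. Since $p>\Delta$, this is the indicator of the nodes with exactly $k$ neighbors in $C$. The indicator of a class of the next round is a product of such vectors and of the indicator of a current class. ∎

For colors $C$ and $D$, let $b_{CD}$ be the number of neighbors of color $D$ that each node of color $C$ has. The matrix $(b_{CD})$ is the *quotient matrix*. The following fact is standard.

**Lemma B.2.** *Two connected $n$-node graphs have the same type if they share a color in their disjoint union. They also have the same type if their quotient matrices agree under some numbering of their colors.*

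*Proof.* If the graphs share one color, then they share the colors adjacent to it, and by connectivity all colors. Counting edges between two colors shows that the class sizes in either graph satisfy $n_Cb_{CD}=n_Db_{DC}$. By connectivity these equations determine the sizes up to a common factor, and $n$ fixes that factor.

If the quotient matrices agree, merge corresponding colors of the two graphs. In the resulting partition of the union, all nodes of a part have the same number of neighbors in each part. By induction, 1-WL never splits a part, so the graphs share a color. ∎

**Lemma B.3.** *The values of $\log M$ in Theorem 3.1 are correct. The hypothesis of Theorem 3.4 holds with $\rho=n^4$ for trees, with $\rho=(n+1)^\Delta$ for connected graphs of degree at most $\Delta$, and with $\rho=4^n$ for all connected graphs.*

*Proof.* By Lemma B.2, the number of types with $K$ colors is at most the number of possible $K\times K$ quotient matrices. A row is a vector of nonnegative integers with sum at most $\Delta$, where one may assume $\Delta<n$. The number of such rows is

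$$
\binom{K+\Delta}{\Delta}\le\min\{(n+1)^\Delta,\ 4^n\}.
$$

This gives the last two values of $\rho$.

For a tree, join distinct colors $C$ and $D$ when $b_{CD}>0$. The resulting graph is connected. It has no cycle, because following a cycle of at least three colors would give an infinite non-backtracking walk in a finite tree. It is thus one of at most $n^K$ trees on $K$ labeled points. The matrix then has at most $3K$ entries that can be nonzero, each less than $n$. This gives $\rho=n^4$.

The number of trees is $2^{\Theta(n)}$, both without a degree bound and with degree at most 3 [21]. The upper bounds on $M$ for the other two universes follow from $M\le2\rho^n$. Almost all of the $2^{\binom n2}$ labeled graphs are connected and are determined up to isomorphism by their type [17]. Dividing by $n!$ gives $M=2^{\Omega(n^2)}$ for connected graphs.

It remains to find $2^{\Omega(n\log n)}$ types of degree at most 3. Let $k=\lfloor(n-3)/3\rfloor$. Take a path $v_1,\dots,v_{2k}$ and any perfect matching of its nodes, and join each matched pair through a new node of degree two. Attach a leaf to $v_1$, and attach a path on the remaining $n-3k-1\ge2$ nodes to $v_{2k}$.

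The nodes of degree three are exactly the $v_i$, and among them only $v_1$ is adjacent to a leaf. Hence 1-WL identifies $v_1,v_2,\dots,v_{2k}$ in turn, and the colors of the joining nodes then determine the matching. The $(2k-1)!!=2^{\Omega(n\log n)}$ matchings therefore give distinct types. ∎
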